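\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\dist}{{\rm dist\,}}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Infinitely many subspaces]{The Amemiya--Ando theorem for infinitely many subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L_1,L_2,\dots$ be closed subspaces of a Hilbert space. We give a geometric condition under which consecutive projections onto the $L_n$ converge weakly, and still do so when projections onto finitely many other subspaces are inserted at arbitrary places. For a constant sequence this is the theorem of Amemiya and Ando. If all finite intersections of the $L_n$ are infinite-dimensional, the condition is also necessary: when it fails, three inserted subspaces produce weak divergence. We deduce exact descriptions of the families of infinite-dimensional subspaces that give weak convergence in every order, and of the orders that give it for every countable family, in both cases with insertions permitted. The sufficiency extends to symmetric convex sets and to greedy steps with respect to symmetric dictionaries.
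\end{abstract}

\maketitle

\section*{Introduction}

Throughout, $H$ is an infinite-dimensional real Hilbert space with scalar product $\langle\,\cdot\,,\cdot\,\rangle$ and norm $|\,\cdot\,|$. Subspaces are closed and linear, and $P_A$ is the metric projection onto a closed convex set $A$.

Let $A_1,A_2,\dots$ be closed convex sets containing $0$; repetitions are allowed. An \emph{orbit} of $\{A_n\}$ is a sequence
\begin{equation}\label{pr}
x_0\in H,\qquad x_n=P_{A_n}x_{n-1},\qquad n=1,2,\dots
\end{equation}
If the $A_n$ are taken from a finite family of subspaces, every orbit converges weakly by the theorem of Amemiya and Ando \cite{AA}. Convergence in norm can fail for three subspaces \cite{P1}, \cite{P2}, \cite{KM}, \cite{KP}. Dye and Reich \cite{DR} extended the weak convergence to finitely many convex sets with a weak form of symmetry. Borodin and Kopeck\'a \cite{BK1} gave a short proof of these results by locating two special partial weak limits, and carried it over to greedy steps.

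With infinitely many subspaces an orbit can circle forever in a plane. For an order fixed in advance, the positive results known to us bound the gaps between repetitions. Browder \cite{Br} obtained weak convergence when each set recurs with bounded gaps. Following a question of Sakai \cite{S}, Eskandari and Moslehian proved it for finitely many subspaces together with one decreasing sequence, taken in a pseudo-periodic order \cite{EM1}. They also proved it when every subspace recurs and all but finitely many do so with bounded gaps \cite{EM2}, and suggested there that the method of \cite{BK1} might lead further. For orders that depend on the orbit, see \cite{BK2}.

The strength of the Amemiya--Ando theorem is that the projections may be interleaved in any way. Call $\{A_n\}$ a \emph{shuffle} of finitely many given sequences (finite or infinite) if it can be split into subsequences equal to the given ones. The theorem says that every shuffle of constant sequences of subspaces has weakly convergent orbits. We ask what can take the place of the constant sequences.

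\begin{problem}\label{problem1}
Which sequences of subspaces have only weakly convergent orbits, however they are shuffled with finitely many constant sequences of subspaces?
\end{problem}

An \emph{interval} is a finite nonempty set of consecutive positive integers, and $I<I'$ means $\max I<\min I'$. For intervals $I_1<I_2<\dots$ we say that $y_n\wto v$ \emph{along} $\{I_k\}$ if $y_n$ tends weakly to $v$ as $n\to\infty$ in $\bigcup_kI_k$. We call $\{A_n\}$ \emph{tame} if
\begin{equation}\label{tame}
y_n\in A_n,\quad y_n\wto v \text{ along }\{I_k\}
\quad\Longrightarrow\quad
\sup_k\sum_{n\in I_k}\dist(v,A_n)^2<\infty
\end{equation}
for all such intervals. Constant sequences are tame, because $v$ then lies in the set itself. Finite sequences count as tame.

We prove that every shuffle of tame sequences of subspaces has weakly convergent orbits (Theorem~\ref{th2}). Conversely, a sequence of subspaces which is not tame, and whose finite intersections are infinite-dimensional, acquires a weakly divergent orbit in a shuffle with three constant sequences (Theorem~\ref{th4}). This solves Problem~\ref{problem1} under the dimension assumption. That assumption holds for subspaces of finite codimension. It can always be arranged by passing to $A_n\oplus\ell_2$ in $H\oplus\ell_2$, and it cannot simply be omitted.

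Two further characterizations follow, again with finitely many inserted subspaces permitted. A family of infinite-dimensional subspaces gives weak convergence in every order exactly when the union of each subfamily is weakly sequentially closed (Theorem~\ref{th5}). Thus finitely many decreasing sequences of subspaces may be used in any order, while every infinite family of hyperplanes is spoiled by three more subspaces. An order gives weak convergence for every countable family exactly when it satisfies a combinatorial condition (Theorem~\ref{th6}), which can hold even if no index has bounded gaps. These results contain the weak convergence theorems for subspaces quoted above. The last section treats greedy steps.

All necessity statements concern shuffles. An increasing sequence of subspaces, for instance, has convergent orbits whether or not it is tame. Convex sets without any symmetry are outside the scope of our convergence theorems.

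\section{Projections on tame sequences of sets}

We denote by $W$ the set of partial weak limits of a bounded sequence $\{x_n\}$. The next statement is modelled on Theorem~2 of \cite{BK1}. There the two limits are found by repeatedly shrinking a finite set of indices. Here Baire's theorem replaces finiteness.

\begin{theorem}\label{th1}
Let $\{x_n\}$ be bounded, $|x_n-x_{n-1}|\to0$, and let the functions $\varphi_n\colon H\to[0,\infty)$ be weakly lower semicontinuous. Assume that $\sup_k\sum_{n\in I_k}\varphi_n(w)<\infty$ whenever $x_n\wto w$ along $\{I_k\}$. If $\{x_n\}$ does not converge weakly, then there are $w\ne w'$ and $n_1<m_1<n_2<m_2<\dots$ such that
$$
x_{n_k}\wto w,\qquad x_{m_k}\wto w',\qquad
\sup_k\sum_{n=n_k}^{m_k}\bigl(\varphi_n(w)+\varphi_n(w')\bigr)<\infty .
$$
\end{theorem}

\begin{proof}
Let $\{e_i\}$ be an orthonormal basis of the closed span of $\{x_n\}$. On bounded subsets of this span the weak topology is given by the metric
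$$
\rho(x,y)=\sum_i2^{-i}|\langle x-y,e_i\rangle|\le|x-y|,
$$
and $(W,\rho)$ is compact. For $j\in\NN$ let $W_j$ consist of those $w\in W$ for which
$$
\sum_{n\in I}\varphi_n(w)\le j
$$
for every interval $I\subset[j,\infty)$ with $\max_{n\in I}\rho(x_n,w)<1/j$.

An interval violating this condition for $w$ also violates it for all nearby points, so $W_j$ is closed. If some $w\in W$ belonged to no $W_j$, a subsequence of the violating intervals would contradict our assumption. By Baire's theorem there are therefore $j$, $w\in W$ and $\delta>0$ with
$$
\{u\in W:\rho(u,w)\le\delta\}\subset W_j .
$$
We decrease $\delta$ so that $3\delta<1/j$ and some point of $W$ is at distance more than $\delta$ from $w$.

Choose $x_{n_k}\wto w$ with $\rho(x_{n_k},w)<\delta$. Let $m_k$ be the first index after $n_k$ with $\rho(x_{m_k},w)\ge\delta$. Passing to a subsequence, we get $m_k<n_{k+1}$ and $x_{m_k}\wto w'$. As the steps tend to zero, $\rho(w',w)=\delta$. Hence $w'\neq w$, and both points lie in $W_j$. For large $k$, all $x_n$ with $n_k\le n\le m_k$ are within $2\delta$ of $w$ and within $3\delta$ of $w'$. The sums in the statement are then at most $2j$.
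\end{proof}

As in \cite{BK2}, the sets $A_n$ are called \emph{uniformly quasi-symmetric} if for each $r>0$ there is $\lambda>0$ such that, for all $n$, we have $-\lambda a\in A_n$ whenever $a\in A_n$ and $|a|\le r$. Subspaces and symmetric convex sets have this property.

\begin{theorem}\label{th2}
\begin{itemize}
\item[(i)] A shuffle of finitely many tame sequences is tame.
\item[(ii)] Every orbit of a tame sequence of uniformly quasi-symmetric closed convex sets containing $0$ converges weakly.
\end{itemize}
\end{theorem}

\begin{proof}
(i) An interval of the shuffle meets each of the given sequences in an interval or not at all. So the sums in (\ref{tame}) split into finitely many bounded parts.

(ii) Put $s_n=x_n-x_{n-1}$ and $\ell_n=|x_{n-1}|^2-|x_n|^2$. We have
$$
\langle s_n,a\rangle\ge\langle s_n,x_n\rangle=\tfrac12(|s_n|^2-\ell_n),\qquad a\in A_n .
$$
The choice $a=0$ gives $|s_n|^2\le\ell_n$, and $\sum\ell_n<\infty$. The choice $a=P_{A_n}u$ gives
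\begin{equation}\label{step}
\langle s_n,u\rangle\ge-\tfrac12\ell_n-\ell_n^{1/2}\dist(u,A_n),\qquad u\in H.
\end{equation}

Suppose the orbit does not converge weakly. Since $x_n\in A_n$, Theorem~\ref{th1} applies with $\varphi_n=\dist(\,\cdot\,,A_n)^2$. Sum (\ref{step}) over $n_k<n\le m_k$ and use the Cauchy--Schwarz inequality. In the limit we get $\langle w'-w,u\rangle\ge0$ for every $u$ for which the sums $\sum_{n=n_k}^{m_k}\varphi_n(u)$ are bounded.

One such point is $u=w$. Another is $u=-\lambda w'$, where $\lambda$ corresponds to $r=|x_0|$. Indeed, $|P_{A_n}w'|\le|w'|\le r$, so $\varphi_n(-\lambda w')\le\lambda^2\varphi_n(w')$. Thus
$$
|w'-w|^2=\langle w'-w,w'\rangle-\langle w'-w,w\rangle\le0,
$$
contrary to $w\neq w'$.
\end{proof}

The weak limit belongs to every set that is used infinitely often. If the $A_n$ are subspaces and each of them recurs infinitely often, the limit is the projection of $x_0$ onto $\bigcap A_n$, since all the steps are orthogonal to this intersection.

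\begin{corollary}\label{cor2.1}
Let $\{L_n\}$ be a tame sequence of subspaces, for instance one with finitely many distinct terms. If subspaces $L_n'$ satisfy $\sum_n\|P_{L_n}-P_{L_n'}\|^2<\infty$, then $\{L_n'\}$ is tame, and its orbits converge weakly.
\end{corollary}

\begin{proof}
If $y_n\in L_n'$ and $y_n\wto v$ along $\{I_k\}$, then also $P_{L_n}y_n\wto v$ along $\{I_k\}$. Moreover, $\dist(v,L_n')\le\dist(v,L_n)+\|P_{L_n}-P_{L_n'}\|\,|v|$.
\end{proof}

\section{Divergence caused by three more subspaces}

We first show that three projections can carry out prescribed moves between consecutive finite-dimensional blocks. The method comes from the examples of divergence in norm \cite{P1}, \cite{P2}, \cite{KM}, \cite{KP}: high powers of a product of two projections imitate a chain of subspaces, and a chain together with one more subspace turns a vector. We include a full proof of the version we need.

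\begin{theorem}\label{th3}
Let $Z_1,Z_2,\dots$ be pairwise orthogonal nonzero finite-dimensional subspaces whose closed span $E$ has infinite codimension. For each $k$ let $\varepsilon_k>0$, and let finitely many pairs $(x,z)$ be given with
$$
x\perp Z_l\ \ (l>k),\qquad z\in Z_k+Z_{k+1},\qquad |z|\le|P_{Z_k}x| .
$$
Then there are subspaces $X\supset E$ and $Y$ such that, for each $k$ and each of its pairs, some finite product $T$ of $P_E,P_X,P_Y$ satisfies $|Tx-z|\le\varepsilon_k$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to lines.} For $y\in Z_k+Z_{k+1}$ let $\Pi_{k,y}$ be the projection onto $\RR y\oplus\bigoplus_{l\ge k+2}Z_l$. Take a pair $(x,z)$ and put $y_0=P_{Z_k}x$. Then $\Pi_{k,y_0}x=y_0$. In a plane of $Z_k+Z_{k+1}$ containing $y_0$ and $z$, one projection onto a line shortens $y_0$ to length $|z|$. A further $N$ projections onto equally spaced lines take the result to $\cos^N(\theta/N)z$, where $0\le\theta\le\pi$, and this tends to $z$ as $N\to\infty$.

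It is therefore enough to prove the following. Given finite sets $\Gamma_k\subset Z_k+Z_{k+1}$ and numbers $\tau_t>0$ for $t=(k,y)$, $y\in\Gamma_k$, there are $X$ and $Y$ such that each $\Pi_t$ is within $3\tau_t$ of a product of $P_E,P_X,P_Y$ in operator norm. We may assume $0\in\Gamma_k$, and we add $Z_0=\Gamma_0=\{0\}$.

\emph{Step 2: two enumerations.} The indices $t=(k,y)$ with a given $k$ form the $k$th group. Enumerate all indices twice, group by group, taking the groups in the orders
$$
1,0,3,2,5,4,\dots\qquad\text{and}\qquad 0,2,1,4,3,6,5,\dots
$$
Inside each group use opposite orders in the two enumerations. Denote the resulting linear orders by $\le_1$ and $\le_2$. If $t$ is in the $k$th group, then $s\le_1t$ and $s\le_2t$ hold together exactly when $s=t$ or $s$ lies in a group with number at most $k-2$.

For $t=(k,y)$ let $R_t$ be the projection of $E$ onto $(Z_k+Z_{k+1})\ominus\RR y$. With weights $\alpha_s>0$ consider the positive operators of finite rank
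$$
S_t=\sum_{s\le_1t}\alpha_s^2R_s,\qquad S_t'=\sum_{s\le_1t,\ s\le_2t}\alpha_s^2R_s
$$
on $E$. The range of $S'_t$ is the sum of $Z_1+\dots+Z_{k-1}$ and the range of $R_t$. So the kernel of $S_t'$ is the range of $\Pi_t$, and $(I+S_t')^{-N}\to\Pi_t|_E$ in norm as $N\to\infty$.

Choose the weights one by one in the order $\le_2$. Once $\alpha_t$ is chosen, $S_t'$ is known, and we fix $N_t$ with $\|(I+S'_t)^{-N_t}-\Pi_t|_E\|\le\tau_t$. The later weights are taken so small that $N_t\sum_{s>_2t}\alpha_s^2\le\tau_t$; for this it suffices to impose finitely many upper bounds on each weight. Since
\begin{equation}\label{res}
\|(I+S)^{-N}-(I+S')^{-N}\|\le N\|S-S'\|\qquad\text{for } S,S'\ge0,
\end{equation}
we obtain $\|(I+S_t)^{-N_t}-\Pi_t|_E\|\le2\tau_t$.

\emph{Step 3: the space $X$.} Let $U_s$ map the range of $R_s$ isometrically onto a subspace $E_s\subset E^\perp$. Take the $E_s$ pairwise orthogonal, and such that $X=E\oplus\bigoplus_sE_s$ has infinite codimension. Define
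$$
K_t\colon\bigoplus_{s\le_1t}E_s\to E,\qquad K_tU_sy=\alpha_sy .
$$
Then $K_tK_t^*=S_t$. Let $X_t$ be the orthogonal complement in $X$ of the graph $\{u+K_tu\}$. The formula for the projection onto a graph gives
$$
P_EP_{X_t}|_E=I-K_t(I+K_t^*K_t)^{-1}K_t^*=(I+S_t)^{-1}.
$$
Hence
\begin{equation}\label{chain}
\|(P_EP_{X_t}P_E)^{N_t}-\Pi_t\|\le2\tau_t .
\end{equation}

\emph{Step 4: the space $Y$.} The spaces $X_t$ decrease in the order $\le_1$. List them as $X^1\supset X^2\supset\dots$, put $X^0=X$, and let $\Delta_i$ be the projection of $X$ onto $X^{i-1}\ominus X^i$. Let $U\colon X\to X^\perp$ be a linear isometry. For $0<\beta_i\le 1$ put
$$
Y=\Bigl\{x+U\sum_i\beta_i\Delta_ix:\ x\in X\Bigr\}.
$$
Then $P_XP_Y|_X=(I+\sum_i\beta_i^2\Delta_i)^{-1}$. The powers of $(I+\sum_{i\le j}\beta_i^2\Delta_i)^{-1}$ converge in norm to $P_{X^j}|_X$. So, using (\ref{res}) as in Step~2, we can choose the $\beta_i$ successively in such a way that each $P_{X_t}$ is within $\tau_t/N_t$ of a power of $P_XP_YP_X$. Substituting these powers into (\ref{chain}) finishes the proof.
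\end{proof}

Now suppose that (\ref{tame}) fails for some $v$. The three inserted subspaces will contain $v$ and will only rearrange the component of the orbit orthogonal to $v$. They prepare it so that the next projection onto $L_n$ changes the $v$-coordinate by $\eta\,\dist(v,L_n)^2$, while the squared norm drops only by $\eta^2\dist(v,L_n)^2$. Large sums in (\ref{tame}) then allow the $v$-coordinate to oscillate almost without loss.

\begin{theorem}\label{th4}
Let $L_n$ be infinite-dimensional subspaces. Assume that \eqref{tame} fails for $\{L_n\}$ along intervals $I_k$ for which all the spaces $\bigcap_{n\in I_k}L_n$ are infinite-dimensional. Then some shuffle of $\{L_n\}$ with three constant sequences of subspaces has an orbit that does not converge weakly.
\end{theorem}

\begin{proof}
Let $y_n$ and $v$ violate (\ref{tame}); clearly $v\ne0$. After rescaling and passing to a subsequence of the intervals, we may assume that
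$$
|v|=1,\qquad y_n=v+f_n,\qquad f_n\perp v,\qquad |f_n|\le C-1,
$$
that $f_n\wto0$ along $\{I_k\}$, and that $\sum_{n\in I_k}d_n^2\to\infty$. Here
$$
q_n=v-P_{L_n}v,\qquad d_n=|q_n|\le1,\qquad\text{so that }\langle q_n,v\rangle=d_n^2 .
$$
Put $\alpha=1/(4C)$.

\emph{Step 1: almost orthogonal blocks.} We construct integers $0=m_0<m_1<\dots$ and finite-dimensional spaces $V_j$ and $G_j$, starting from $G_0=\RR v$. At stage $j\ge1$ write $G=G_{j-1}$ and
$$
\delta_j=\frac{\alpha\,4^{-j}}{8(m_{j-1}+1)} .
$$
Among the given intervals choose one, denoted by $J_j$, such that
$$
\min J_j>m_{j-1},\qquad\sum_{n\in J_j}d_n^2\ge2^{j+1}+1,\qquad\max_{n\in J_j}|P_Gf_n|\le\delta_j .
$$
Put $m_j=\max J_j$ and $B_j=\{m_{j-1}+1,\dots,m_j\}$. By the dimension assumption there is a linear isometry $U\colon G\to\bigcap_{n\in J_j}L_n$ whose range is orthogonal to $G$ and to all $f_n$, $n\in J_j$. Set
$$
z_n=f_n+\delta_j^{-1}UP_Gf_n\quad(n\in J_j),\qquad z_n=0\quad(n\in B_j\setminus J_j).
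$$
Then $|z_n|\le C$, and $v+z_n\in L_n$ for $n\in J_j$. For each $n\in B_j$ choose a unit vector $r_n\in L_n$ orthogonal to $G$ and to all $z_i$, $i\in B_j$. Let $V_j$ be spanned by the $z_n$ and $r_n$, $n\in B_j$. Finally, choose a unit vector $g_j\perp G+V_j$, and let $G_j$ be spanned by $G$, $V_j$, $g_j$ and the $q_n$, $n\in B_j$.

We have $V_j\perp v$. Every $z\in V_j$ has the form $f+\delta_j^{-1}UP_Gf+r$, where $f$ is a combination of the $f_n$, $n\in J_j$, and $r$ is a combination of the $r_n$, $n\in B_j$. By the orthogonality just imposed, $|z|\ge\delta_j^{-1}|P_Gf|$ and $P_Gz=P_Gf$. Therefore
\begin{equation}\label{almost}
|P_{G_{j-1}}z|\le\delta_j|z|,\qquad z\in V_j .
\end{equation}

Consider a finite sum $z=\sum z^l$ with $z^l\in V_l$. By (\ref{almost}), $|\langle z^i,z^l\rangle|\le2^{-i-l}|z^i||z^l|$ for $i\ne l$. Hence $|z|^2\ge\frac23\sum|z^l|^2$, and so $|z^l|\le2|z|$. For a unit vector $g\in G_j$ it follows that
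$$
\Bigl|\Bigl\langle g,\sum_{l>j}z^l\Bigr\rangle\Bigr|\le2|z|\sum_{l>j}\delta_l\le\varepsilon_j|z|,
\qquad\text{where }\ \varepsilon_j=\frac{\alpha\,4^{-j}}{8m_j}.
$$
Let $F_j$ be the closed span of the $V_l$, $l\ge j$. We have shown that
\begin{equation}\label{tail}
|P_{F_{j+1}}g|\le\varepsilon_j|g|,\qquad g\in G_j .
\end{equation}
As $g_j\perp V_1+\dots+V_j$, we also get $|P_{F_1}g_j|\le\varepsilon_j$. The $g_j$ are orthonormal and orthogonal to $v$, so $F_1$ has infinite codimension in $v^\perp$. The spaces $Z_j=F_j\ominus F_{j+1}$ are finite-dimensional and pairwise orthogonal, and they are nonzero by (\ref{tail}).

\emph{Step 2: a model orbit.} Split $J_j$ into two consecutive intervals on which the sums $s'$ and $s''$ of $d_n^2$ are both at least $2^j$. Put $\eta_n=\alpha/s'$ on the first one, $\eta_n=-\alpha/s''$ on the second one, and $\eta_n=0$ on $B_j\setminus J_j$. Let
$$
a_n=\sum_{i\le n}\eta_id_i^2,\qquad c_n=1-2\sum_{i<n}\eta_i^2d_i^2 .
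$$
Then $0\le a_n\le\alpha$, and both values $0$ and $\alpha$ are attained infinitely often. Also $|\eta_n|\le\alpha$ and $\sum\eta_i^2d_i^2\le2\alpha^2$, so $3/4\le c_n\le1$. Since
$$
a_{n-1}^2+(a_{n-1}+\eta_n)^2|z_n|^2\le\alpha^2+4\alpha^2C^2<3/4,
$$
we can choose $b_n>0$ so that the vectors
$$
u_n=(a_{n-1}+\eta_n)z_n+b_nr_n,\qquad p_n=a_{n-1}v+u_n
$$
satisfy $|p_n|^2=c_n$.

Let $n\in B_j$. Then $u_n\in V_j$ and
$$
p_n+\eta_nv=(a_{n-1}+\eta_n)(v+z_n)+b_nr_n\in L_n ;
$$
for $n\notin J_j$ this is because $a_{n-1}=\eta_n=0$. Consequently
\begin{equation}\label{model}
P_{L_n}p_n=p_n+\eta_nq_n=a_nv+h_n,\qquad h_n=u_n+\eta_n(q_n-d_n^2v).
\end{equation}
Here $h_n\in G_j\cap v^\perp$ and $|h_n|^2=c_n-\eta_n^2d_n^2-a_n^2\le 1$. Moreover, $\dist(h_n,V_j)\le|\eta_n|d_n$. Thus
\begin{equation}\label{length}
|P_{F_j}h_n|^2\ge|P_{V_j}h_n|^2\ge c_{n+1}-a_n^2=|u_{n+1}|^2 .
\end{equation}

\emph{Step 3: passing from $h_n$ to $u_{n+1}$.} For $n\in B_j$ put $x=h_n-P_{F_{j+1}}h_n$. By (\ref{tail}) and (\ref{length}),
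$$
x\perp F_{j+1},\qquad|x-h_n|\le\varepsilon_j,\qquad|P_{Z_j}x|\ge|u_{n+1}|-\varepsilon_j .
$$
As $u_{n+1}\in F_j\cap G_{j+1}$, the vector $u_{n+1}-P_{F_{j+2}}u_{n+1}$ lies in $Z_j+Z_{j+1}$. It is within $\varepsilon_j$ of $u_{n+1}$ and is not longer than $u_{n+1}$. Shortening it by at most $\varepsilon_j$, we get $z\in Z_j+Z_{j+1}$ with $|z|\le|P_{Z_j}x|$ and $|z-u_{n+1}|\le2\varepsilon_j$.

Apply Theorem~\ref{th3} in the space $v^\perp$ to all these pairs $(x,z)$, and add the line $\RR v$ to each of $E$, $X$, $Y$. We obtain products $T_n$ of projections onto three fixed subspaces of $H$ such that $T_nv=v$ and $|T_nh_n-u_{n+1}|\le4\varepsilon_j$. By (\ref{model}),
$$
|T_nP_{L_n}p_n-p_{n+1}|\le4\varepsilon_j,\qquad n\in B_j .
$$
All the operators are contractions, so for every $n$
$$
|T_nP_{L_n}\cdots T_1P_{L_1}p_1-p_{n+1}|\le\sum_j4\varepsilon_jm_j=\alpha/6 .
$$
Since $\langle p_{n+1},v\rangle=a_n$, the $v$-coordinate of this orbit is infinitely often at most $\alpha/6$ and infinitely often at least $5\alpha/6$.
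\end{proof}

\begin{corollary}\label{cor4.1}
Let $L_n$ be subspaces with $\dim(L_1\cap\dots\cap L_n)=\infty$ for all $n$. The following are equivalent:
\begin{itemize}
\item[(i)] $\{L_n\}$ is tame;
\item[(ii)] all orbits of all shuffles of $\{L_n\}$ with finitely many tame sequences of subspaces converge weakly;
\item[(iii)] all orbits of all shuffles of $\{L_n\}$ with three constant sequences of subspaces converge weakly.
\end{itemize}
An arbitrary sequence of subspaces $\{L_n\}$ is tame if and only if {\rm(iii)} holds for $\{L_n\oplus\ell_2\}$ in $H\oplus\ell_2$.
\end{corollary}

\begin{proof}
Theorem~\ref{th2} gives (i)$\Rightarrow$(ii). Statement (iii) is a special case of (ii), and Theorem~\ref{th4} gives (iii)$\Rightarrow$(i). Adding the summand $\ell_2$ does not affect (\ref{tame}).
\end{proof}

\begin{remark}\rm
Some assumption on the dimensions is needed. For orthonormal $v,e$, the sequence of lines $L_n=\RR(v+n^{-1/2}e)$ is not tame. Shuffle it with finitely many constant sequences of subspaces, and take an orbit with $|x_n|\to R>0$. After a late projection onto one of the lines the orbit is close to $Rv$ or to $-Rv$. An inserted subspace containing $v$ does not increase the distance to that point. One not containing $v$ would cause a step of length bounded below. As the steps tend to zero, the orbit converges in norm.
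\end{remark}

\section{Arbitrary orders and arbitrary families}

First we fix the subspaces and leave the order free.

\begin{theorem}\label{th5}
For a family $\mathcal L$ of infinite-dimensional subspaces the following are equivalent:
\begin{itemize}
\item[(i)] the union of every subfamily of $\mathcal L$ is weakly sequentially closed;
\item[(ii)] for every finite family $\mathcal M$ of subspaces, all orbits \eqref{pr} with $A_n\in\mathcal L\cup\mathcal M$ converge weakly.
\end{itemize}
The implication {\rm(i)$\Rightarrow$(ii)} holds for subspaces of any dimensions. If {\rm(i)} fails, then {\rm(ii)} fails with three subspaces in $\mathcal M$. For countable $\mathcal L$ it fails in an order that uses every member of $\mathcal L\cup\mathcal M$ infinitely often.
\end{theorem}

\begin{proof}
Assume (i), and let $y_n\in L_n\in\mathcal L$ with $y_n\wto v$ along $\{I_k\}$. The union of the members of $\mathcal L$ that miss $v$ is weakly sequentially closed. So $v\in L_n$ for all but finitely many $n\in\bigcup I_k$. Every sequence from $\mathcal L$ is thus tame, and Theorem~\ref{th2} gives (ii).

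If (i) fails, there are $y^k\in L^k\in\mathcal L$ with $y^k\wto v\notin\bigcup_kL^k$. Take a sequence from $\mathcal L$ that equals $L^k$ on an interval $I_k$ of length at least $k/\dist(v,L^k)^2$. If $\mathcal L$ is countable, list each of its members infinitely often between these intervals. Theorem~\ref{th4} applies to this sequence, and the products $T_n$ in its proof use all three inserted subspaces.
\end{proof}

\begin{corollary}\label{cor5.1}
Assume that every sequence from a family $\mathcal L$ of subspaces has a subsequence $L^1\supset L^2\supset\dots$, equalities being allowed. Then all orbits \eqref{pr} with $A_n\in\mathcal L$ converge weakly.
\end{corollary}

\begin{proof}
If $y^k\in L^k$ converge weakly and $L^1\supset L^2\supset\dots$, the limit lies in $L^1$. So (i) of Theorem~\ref{th5} holds.
\end{proof}

This covers any union of finitely many decreasing sequences. In particular, the weak convergence in \cite{EM1} needs no assumption on the order. It also covers families $\{L_p\}_{p\in\NN^d}$ that decrease in each coordinate of $p$, since every sequence in $\NN^d$ has a subsequence that is nondecreasing in all coordinates. For hyperplanes, in contrast, condition (i) amounts to finiteness.

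\begin{corollary}\label{cor5.2}
To every infinite family of closed hyperplanes through $0$ one can add three subspaces so that some orbit does not converge weakly.
\end{corollary}

\begin{proof}
Take distinct members $L^k$ with unit normals $g_k\wto g$, none of them equal to $g^\perp$. By Baire's theorem there is $v\in g^\perp\setminus\bigcup L^k$. Then $P_{L^k}v=v-\langle v,g_k\rangle g_k\to v$, so (i) of Theorem~\ref{th5} fails.
\end{proof}

\begin{remark}\rm
The number three in Theorem~\ref{th5} is optimal. Let $v,e_1,e_2,\dots$ be orthonormal. Let $H_k$ be infinite-dimensional subspaces orthogonal to these vectors and to each other. The spaces $L^k=\RR(v+e_k)\oplus H_k$ violate (i), and $|x-y|^2\ge|x||y|$ for $x\in L^k$, $y\in L^l$, $k\ne l$.

Any product $T$ of projections onto two further subspaces is a product of two positive contractions. A positive contraction $S$ satisfies $(I-S)^2\le I-S^2$, whence $|x-Tx|^2\le2(|x|^2-|Tx|^2)$. So an orbit that does not tend to zero can pass from one $L^k$ to a different one only finitely often. It then converges weakly by \cite{AA}.
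\end{remark}

Next we fix the order and leave the subspaces free.

\begin{theorem}\label{th6}
For a sequence of indices $i(n)\in\NN$ the following are equivalent:
\begin{itemize}
\item[(i)] there are no intervals $I_1<I_2<\dots$ such that, for each $k$, at least $k$ numbers $n\in I_k$ satisfy $i(n)\notin\bigcup_{l>k}i(I_l)$;
\item[(ii)] for all subspaces $M_1,M_2,\dots$ of $H$, the sequence $\{M_{i(n)}\}$ is tame;
\item[(iii)] for all subspaces $M_1,M_2,\dots$ of $H$, all orbits of all shuffles of $\{M_{i(n)}\}$ with finitely many constant sequences of subspaces converge weakly.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $y_n$, $v$ and $I_k$ violate (\ref{tame}). Call an index $i$ bad if $v\notin M_i$. As $M_i$ is weakly closed, a bad index occurs in only finitely many $I_k$. As $\dist(v,M_i)\le|v|$, the number of $n\in I_k$ with bad $i(n)$ is unbounded in $k$. A sufficiently sparse subsequence of the intervals then contradicts (i).

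(ii)$\Rightarrow$(iii) follows from Theorem~\ref{th2}.

(iii)$\Rightarrow$(i). Suppose such intervals exist. The sets
$$
N_k=i(I_k)\setminus\bigcup_{l>k}i(I_l)
$$
are pairwise disjoint. With $v,e_1,e_2,\dots$ orthonormal, put $M_i=(v-e_k)^\perp$ for $i\in N_k$, and $M_i=H$ for all other $i$. For $n\in I_k$ let $y_n=v+e_l$ if $i(n)\in N_l$, which forces $l\ge k$. If $i(n)$ is in no $N_l$, let $y_n=v$. Then $y_n\in M_{i(n)}$ and $y_n\wto v$ along $\{I_k\}$, while
$$
\sum_{n\in I_k}\dist(v,M_{i(n)})^2\ge k/2 .
$$
All the $M_i$ have finite codimension, so Theorem~\ref{th4} contradicts (iii).
\end{proof}

\begin{corollary}\label{cor6.1}
Let $\{i(n)\}$ be a shuffle of finitely many sequences, within each of which every index that occurs recurs with bounded gaps, the bound depending on the index. Then all orbits of $\{M_{i(n)}\}$ converge weakly, for any subspaces $M_i$.
\end{corollary}

\begin{proof}
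Each of the given sequences satisfies (i), since each of its indices occurs in all sufficiently long intervals. Apply (ii) and Theorem~\ref{th2}.
\end{proof}

The orders of \cite{EM2} are shuffles of one such sequence with finitely many constant ones. Alternating longer and longer runs from two such sequences on disjoint sets of indices gives an order to which the corollary applies and in which every index has unbounded gaps.

\section{Greedy approximation with respect to infinitely many dictionaries}

Let $D_1,D_2,\dots$ be nonempty symmetric subsets of the unit sphere $S(H)$. As in \cite{BK1}, we call them dictionaries, although they need not span $H$. Put
$$
\sigma_n(x)=\sup_{g\in D_n}\langle x,g\rangle .
$$
This is a weakly lower semicontinuous seminorm, and $\sigma_n(x)\le|x|$. Fix $t\in(0,1]$ and consider residuals
\begin{equation}\label{greedy}
x_n=x_{n-1}-\langle x_{n-1},g_n\rangle g_n,\qquad g_n\in D_n,\quad\langle x_{n-1},g_n\rangle\ge t\,\sigma_n(x_{n-1}).
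\end{equation}
For $t=1$ these are pure greedy steps. We call $\{D_n\}$ \emph{tame} if
$$
\sup_k\sum_{n\in I_k}\sigma_n(v)^2<\infty
$$
whenever $y_n\wto v$ and $\sigma_n(y_n)\to0$ along $\{I_k\}$. Constant sequences are tame, and shuffles preserve tameness for the same reason as before. If $D_n=S(H)\cap L_n^\perp$ for proper subspaces $L_n$ and $t=1$, we recover (\ref{pr}) and (\ref{tame}).

\begin{theorem}\label{th7}
For a tame sequence of symmetric dictionaries the residuals \eqref{greedy} converge weakly. The limit is orthogonal to every dictionary that is used infinitely often.
\end{theorem}

\begin{proof}
The steps $s_n=x_n-x_{n-1}$ satisfy $|s_n|^2=|x_{n-1}|^2-|x_n|^2$. So $\sum|s_n|^2<\infty$, and
$$
\sigma_n(x_n)\le\sigma_n(x_{n-1})+|s_n|\le(1+1/t)|s_n|\to0 .
$$
If the residuals do not converge weakly, Theorem~\ref{th1} applies with $\varphi_n=\sigma_n^2$. By the symmetry of $D_n$ we have $|\langle s_n,u\rangle|\le|s_n|\sigma_n(u)$ for all $u$. Summing over $n_k<n\le m_k$ and using the Cauchy--Schwarz inequality, we get $\langle w'-w,u\rangle=0$ for both $u=w$ and $u=w'$. This is impossible for $w\ne w'$. The last assertion follows from $\sigma_n(x_n)\to0$ and weak lower semicontinuity.
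\end{proof}

\begin{corollary}\label{cor7.1}
The residuals \eqref{greedy} converge weakly in each of the following cases:
\begin{itemize}
\item[(i)] the $D_n$ are taken, in any order, from finitely many increasing sequences of symmetric dictionaries;
\item[(ii)] the $D_n$ are taken from any countable family of symmetric dictionaries, in an order satisfying {\rm(i)} of Theorem~\ref{th6}.
\end{itemize}
\end{corollary}

\begin{proof}
Let $y_n\wto v$ and $\sigma_n(y_n)\to0$ along $\{I_k\}$.

(i) Suppose $\sigma_n(v)>0$ for infinitely many $n\in\bigcup I_k$. Among them we find $n_1<n_2<\dots$ with $D_{n_1}\subset D_{n_2}\subset\dots$. Then
$$
\sigma_{n_1}(v)\le\liminf_j\sigma_{n_1}(y_{n_j})\le\liminf_j\sigma_{n_j}(y_{n_j})=0,
$$
a contradiction. So $\{D_n\}$ is tame.

(ii) A dictionary that is not orthogonal to $v$ occurs in only finitely many $I_k$. Tameness now follows as in the proof of (i)$\Rightarrow$(ii) in Theorem~\ref{th6}.
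\end{proof}

Either case contains Corollary~4.1 of \cite{BK1}, which deals with finitely many symmetric dictionaries.

\end{document}
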